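# Superlinear worst-case $\mathcal H_\infty$ search with arbitrary subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case $\mathcal H_\infty$ norm over a constrained parametric space can be sought by sequential quadratic programming (SQP), with any subgradient in place of the gradient. This paper asks how many evaluations of the norm and of one subgradient are needed to double the number of correct digits. We consider local worst cases with quadratic growth and smooth semialgebraic constraints whose active gradients are independent. A method using one evaluation per iteration is shown to converge locally Q-superlinearly, whatever the number and multiplicity of the active peaks and without knowledge of the worst-case value. When the peaks are nondegenerate, it squares the error every $d+1$ evaluations, where $d$ is the number of parameters left free by the active constraints. For $d\ge2$, no deterministic method improves this count uniformly over the plants satisfying the three estimates on which the analysis rests. In contrast, on a plant with three peaks, every positive definite secant method with exact line searches and identity initial matrix converges only linearly from almost every starting point.

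## I. Introduction

Robust $\mathcal H_\infty$ synthesis by active configurations [1] alternates between tuning a controller and solving

$$\underset{\delta\in\mathcal D}{\text{minimize}}\;\; h_\infty(\delta):=-\|T_{zw}(s,\delta)\|_\infty ,\qquad \mathcal D=\{\delta\in\mathbb R^m: c_i(\delta)\le0,\ 1\le i\le n\},\tag{1}$$

where $T_{zw}$ is a Linear Fractional Transformation (LFT) of the uncertain parameters $\delta$. Kassarian, Sanfedino, Alazard and Marrazza [2] proved that Han's SQP algorithm [3] keeps its convergence to Karush-Kuhn-Tucker (KKT) points on this nonsmooth problem when it is fed arbitrary subgradients. They give no rate. In [2, Remark 2], they note that Powell's superlinear theory [4] for the BFGS update may apply if the objective is eventually smooth, and they caution that the active peak may instead keep changing.

The available theory does not settle that case. For upper-$C^2$ objectives, SQP has been analyzed through the Kurdyka-Łojasiewicz inequality [5], a technique that typically yields linear or sublinear rates. Superlinear results for nonsmooth quasi-Newton methods assume that the equation is differentiable at the solution [6], that its smooth pieces are known [7], or that it is scalar [8]. Recent negative results on BFGS [9], [10] concern gradients that jump by a fixed amount, which does not happen near an interior minimizer of (1).

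Two earlier methods are closer to the present work. Jacobson and Oksman [11] observed that Euler's identity is linear in the unknown minimizer, and used it to minimize exactly homogeneous functions in finitely many steps. Charisopoulos and Davis [12] obtained a superlinear improvement from at most $d$ subgradients for sharp semismooth functions of $d$ variables. Their method could be applied to $\sqrt{h_\infty-\min h_\infty}$, but it needs the optimal value, which is what a worst-case search is meant to compute.

In this paper, we determine what speed is compatible with arbitrary subgradients. Section II shows that a semialgebraic upper-$C^2$ function satisfies Euler's identity to higher order near a minimizer, for every subgradient. Combining the linear system of [11] with a suitable choice of evaluation points then gives local Q-superlinear convergence, under quadratic growth and linear independence of the active constraints. Section III applies this to (1). With nondegenerate peaks and $d$ free parameters, the order is $2^{1/(d+1)}$. For $d\geq2$, this order is optimal among deterministic methods on the class defined by the estimates (5) below. Section IV shows that secant updates with exact line searches can lose superlinear convergence from almost every starting point.

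## Notations

$\partial f(x)$ is the Clarke subdifferential. A *call* at $x$ returns $f(x)$ and one arbitrary $g\in\partial f(x)$. A sequence $x_k\to x^*$ has Q-order $\tau>1$ if $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^\tau$. The letter $C$ denotes constants that may change from line to line.

We use three facts on semialgebraic sets [13]. They are stable under first-order definitions. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $r>0$ is given near $0$ by a convergent Puiseux series, which can be differentiated termwise.

## II. Superlinear minimization of upper-$C^2$ functions

### A. Properties near a minimizer

We consider the minimization of a function $f$ over $\mathcal D$.

**Definition 1 – Regular minimizer.** *A locally Lipschitz $f$ is* upper-$C^2$ *near $x^*$ if there is $\ell$ such that*

$$f(x')\le f(x)+g^T(x'-x)+\ell\|x'-x\|^2\tag{2}$$

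*for all $x,x'$ near $x^*$ and all $g\in\partial f(x)$. A point $x^*\in\mathcal D$ is a* regular minimizer *if:*

*(i) near $x^*$, $f$ is upper-$C^2$ and semialgebraic, and the $c_i$ are $C^3$ and semialgebraic;*

*(ii) the gradients $\nabla c_i(x^*)$, $i\in J^*:=\{i:c_i(x^*)=0\}$, are linearly independent;*

*(iii) for some $\mu>0$, $f(x)\ge f(x^*)+\mu\|x-x^*\|^2$ for all $x\in\mathcal D$ near $x^*$.*

Strict complementarity is not assumed. If a curve $x(r)$ and $f(x(r))$ are both differentiable at $r$, then (2), applied on both sides of $r$, gives

$$\tfrac{d}{dr}f(x(r))=g^Tx'(r)\quad\text{for every } g\in\partial f(x(r)).\tag{3}$$

Let $\mathcal M=\{x:c_i(x)=0,\ i\in J^*\}$ and $d=m-|J^*|$. Given a point $\bar x$ and an index set $J$, let the columns of $Z$ be an orthonormal basis of the vectors orthogonal to all $\nabla c_i(\bar x)$, $i\in J$. Let $X(z)$ be the solution nearest to $\bar x$ of

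$$c_i(x)=0\ \ (i\in J),\qquad Z^T(x-\bar x)=z.\tag{4}$$

For $J=J^*$ and $\bar x$ near $x^*$, the inverse function theorem shows that $X$ is a $C^3$ semialgebraic chart of $\mathcal M$ on a ball of fixed radius, with bounds uniform in $\bar x$. It maps $z^*=Z^T(x^*-\bar x)$ to $x^*$. A call at $X(z)$ provides

$$\varphi(z)=f(X(z)),\qquad G=X'(z)^Tg.$$

We write $\varphi^*=f(x^*)$. System (4) does not involve $f$, and is assumed to be solved exactly.

**Proposition 1 – Euler's identity for any subgradient.** *Let $x^*$ be a regular minimizer.*

*a) There are $L,M,R>0$ and $\gamma\in(0,1]$ such that, for all $\bar x$ near $x^*$, every call with $\|z-z^*\|\le R$ satisfies*

$$\begin{aligned}
\varphi(z)-\varphi^*&\ge\mu\|z-z^*\|^2,\\
\|G\|&\le L\|z-z^*\|,\\
|G^T(z-z^*)-2(\varphi(z)-\varphi^*)|&\le M\|z-z^*\|^{2+\gamma}.
\end{aligned}\tag{5}$$

*b) If $f$ is near $x^*$ the minimum of finitely many $C^3$ functions, one can take $\gamma=1$.*

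*Proof.* a) The first inequality follows from (iii), since $\|X(z)-x^*\|\ge\|z-z^*\|$. Let $E$ denote the quantity inside the absolute value in (5).

Take first $\bar x=x^*$, so that $z^*=0$. The pairs $(\varphi,G)$ satisfy (2) with a larger $\ell$. At the minimizer $0$, this forces $G=0$, as in [2, Proposition 1]. Hence

$$\varphi(z)-\varphi^*\le\ell\|z\|^2.\tag{6}$$

If $G\ne0$, applying (2) between $z$ and $z-\|z\|G/\|G\|$ gives $\varphi^*\le\varphi(z)-\|G\|\|z\|+\ell\|z\|^2$. Thus $\|G\|\le2\ell\|z\|$.

For the third inequality, we use the arc argument by which Bolte, Daniilidis and Lewis [14] proved that tame functions are semismooth. The graph of $\partial f$ is closed, locally bounded and semialgebraic. For each small $r$, we can therefore select semialgebraically a pair $(z(r),G(r))$ maximizing $|E|$ subject to $\|z\|=r$. Since $\|z(r)\|=r$ and (6) holds, the Puiseux expansions read

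$$z(r)=ru+O(r^{1+\gamma}),\qquad \varphi(z(r))-\varphi^*=ar^2+O(r^{2+\gamma})$$

for some $\gamma\in(0,1]$. By (3),

$$E=G^T\big(z-rz'\big)+\Big(r\frac d{dr}-2\Big)\big(\varphi(z(r))-\varphi^*\big)=O(r^{2+\gamma}).$$

Any other chart is related to this one by a diffeomorphism $\Theta$, with uniform $C^2$ bounds on $\Theta$ and its inverse. Since $\Theta'(z)(z-z^*)=\Theta(z)-\Theta(z^*)+O(\|z-z^*\|^2)$ and $G=O(\|z-z^*\|)$, changing the chart modifies $E$ by $O(\|z-z^*\|^3)$.

b) Only the functions active at $x^*$ are active nearby. Each of them, composed with $X$, has a local minimum equal to $\varphi^*$ at $z^*$. Taylor's formula gives the third inequality for it, with $\gamma=1$. A subgradient at $X(z)$ is a convex combination of the gradients of the functions active there, and these functions share the value $\varphi(z)$. ∎

*Remark 1.* The upper-$C^2$ property alone is not enough: $\varphi(z)=z^2(2+\sin\ln|z|)$ has a Lipschitz derivative, but $E=z^2\cos\ln|z|$.

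### B. Local algorithm

By Proposition 1, each call gives one approximate linear equation in the $d+1$ unknowns $(z^*,\varphi^*)$. This equation is valid whichever branch of $f$ produced the subgradient. Algorithm 1 solves the last $d+1$ equations. It places each call slightly away from the current estimate, in a direction that keeps the equations independent.

> **Algorithm 1: Local search based on Euler's identity** ($d\ge1$)
>
> **Initialization:** $\hat z_0\in\mathbb R^d$, $\rho\in(0,1)$, $\tau>1$. Set $r_k=\rho^{1+\tau^k}$. For $k=0,1,\dots$:
>
> **Step 1:** Choose a unit vector $v_k$ orthogonal to the $G_j$ with $\max(0,k-d+1)\le j<k$.
>
> **Step 2:** Make a call at $z_k=\hat z_k+r_kv_k$, which gives $\varphi_k$ and $G_k$.
>
> **Step 3:** If $k<d$, set $\hat z_{k+1}=\hat z_0$. Otherwise, solve for $(\hat z_{k+1},\hat\varphi)$:
> $$G_j^T(z_j-\hat z_{k+1})=2(\varphi_j-\hat\varphi),\qquad k-d\le j\le k.$$

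**Proposition 2 – Superlinear convergence.** *Assume (5) for $\|z-z^*\|\le R$. There is $\eta_0>0$, depending only on $d,\mu,L,M,R$, with the following property. If*

$$\tau^{d+1}\le1+\gamma,\qquad \rho^{\tau-1}\le\eta_0,\qquad\|\hat z_0-z^*\|\le\rho^3,$$

*then all the linear systems of Algorithm 1 are nonsingular and*

$$\tfrac12r_k\le\|z_k-z^*\|\le\tfrac32r_k\quad\text{for all }k.\tag{7}$$

*In particular, $z_k\to z^*$ with Q-order $\tau$.*

*Proof.* Set $\eta=\rho^{\tau-1}$. We have $\tau-1\le\gamma$ and $\tau-1\le\tau^{d+1}-\tau^d\le2-\tau^d$. Hence $\rho^\gamma$, $\rho^3/r_d$ and all ratios $r_{k+1}/r_k$ are at most $\eta$.

We prove by induction that $\|\hat z_k-z^*\|\le\sqrt\eta\,r_k$, which implies (7). This holds for $k\le d$. Assume it up to some $k\ge d$, and let $a_j=G_j/r_j$ for $j\le k$. By (5), $\|a_j\|\le2L$ and, for $\eta_0$ small,

$$a_j^Tv_j=\frac{G_j^T(z_j-z^*)-G_j^T(\hat z_j-z^*)}{r_j^2}\ge\frac\mu2-8M\eta-2L\sqrt\eta\ge\frac\mu4 .$$

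By Step 1, each $a_j$ is thus at distance at least $\mu/4$ from the span of its $d-1$ predecessors. The matrix with rows $a_{k-d}^T,\dots,a_{k-1}^T$ has determinant at least $(\mu/4)^d$ in absolute value. Its inverse is therefore bounded in terms of $d,\mu,L$.

Let $E_j$ be the value of $E$ at the $j$-th call, and let $e=\hat z_{k+1}-z^*$. The system of Step 3 is equivalent to $G_j^Te-2(\hat\varphi-\varphi^*)=E_j$. Subtracting the last equation from the others gives

$$(a_j-G_k/r_j)^Te=(E_j-E_k)/r_j,\qquad k-d\le j<k.$$

Since $\|G_k\|/r_j\le2L\eta$, this system also has a bounded inverse for $\eta_0$ small. Hence

$$\|e\|\le Cr_{k-d}^{1+\gamma}\le C\rho^\gamma r_{k+1}\le C\eta\, r_{k+1}\le\sqrt\eta\,r_{k+1},$$

where the second inequality uses $\tau^{d+1}\le1+\gamma$. ∎

### C. Combination with SQP

The active set and a suitable $\rho$ are not known in advance. Both can be obtained from the KKT residual $\sigma(x,g)=\|p\|$, where $p$ solves

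$$\underset{p}{\text{minimize}}\;\; g^Tp+\tfrac12\|p\|^2\quad\text{subject to}\quad c_i(x)+\nabla c_i(x)^Tp\le0,\ \ 1\le i\le n.\tag{8}$$

We set $\sigma=+\infty$ if (8) is infeasible. The residual vanishes exactly when $x$ is a KKT point for the subgradient $g$.

**Lemma 1 – Residual and distance.** *For $x$ near a regular minimizer $x^*$, uniformly in $g\in\partial f(x)$:*

*a) $\sigma(x,g)\le C\|x-x^*\|$ if $x\in\mathcal M$;*

*b) $\sigma(x,g)\to0$ as $x\to x^*$;*

*c) $\|x-x^*\|^2\le C\sigma(x,g)$.*

*Proof.* See the Appendix. ∎

Algorithm 2 uses this residual to identify the active constraints, in the manner of [15].

> **Algorithm 2: SQP with a superlinear final phase**
>
> **Step 1:** Perform one iteration of the SQP algorithm of [2], giving $\bar x$ and $\bar g\in\partial f(\bar x)$. Stop if $\sigma(\bar x,\bar g)=0$. Repeat this step if $\sigma(\bar x,\bar g)\ge1$.
>
> **Step 2:** Set $\rho=\sigma(\bar x,\bar g)^{1/7}$, $J=\{i:c_i(\bar x)\ge-\rho\}$ and $d=m-|J|$. Set $\tau=(1+\gamma)^{1/(d+1)}$ if a valid $\gamma$ is known, and $\tau=1+|\ln\rho|^{-1/2}$ otherwise.
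>
> **Step 3:** Run Algorithm 1 from $\hat z_0=0$ in the chart (4); if $d=0$, take $z_k=0$. Stop if a call gives $\sigma=0$. If an operation is undefined, or if the $k$-th call gives $\sigma>\sqrt{r_k}$, abandon this step and resume Step 1 from $\bar x$.

**Proposition 3 – Convergence of Algorithm 2.** *Let $x^*$ be a regular minimizer.*

*a) If Step 2 is reached with $\bar x$ close enough to $x^*$, then Step 3 is never abandoned. The points $X(z_k)$ are feasible and converge to $x^*$ with Q-order $\tau>1$, or equal $x^*$ if $d=0$.*

*b) If the SQP sequence accumulates at $x^*$, then after finitely many calls Algorithm 2 either stops at a KKT point or enters a Step 3 that it never leaves. Along that step, $\sigma\le\rho^{\tau^k/2}$.*

*Proof.* a) By Lemma 1, $\rho\to0$ as $\bar x\to x^*$, and $\|\bar x-x^*\|\le C\rho^{7/2}$. For $\bar x$ close to $x^*$, this gives $J=J^*$ and $\|z^*\|\le\rho^3$. With either choice of $\tau$, we have $\rho^{\tau-1}\to0$, and $\tau^{d+1}\le1+\gamma$ for small $\rho$. Propositions 1 and 2 thus apply. By Lemma 1.a) and (7), $\sigma\le Cr_k\le\sqrt{r_k}$ at every call. If $d=0$, then $X(0)=x^*$.

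b) Each abandoned Step 3 uses finitely many calls and leaves the SQP sequence unchanged. By a), only finitely many are abandoned. The bound on $\sigma$ follows from the test in Step 3. ∎

In b), the final phase may begin before SQP comes near $x^*$, and may then approach a different point.

## III. Worst-case search in constrained space

### A. Rate of convergence

The peaks of $T_{zw}(s,\delta^*)$ are called *nondegenerate* if the norm is attained at finitely many frequencies, none of them infinite, and if at each of them the largest singular value is simple and has a negative second derivative with respect to frequency.

**Proposition 4 – Superlinear worst-case search.** *Let the LFT be well posed and internally stable at $\delta^*\in\mathcal D$. Assume that the $c_i$ are $C^3$ and semialgebraic near $\delta^*$, and that conditions (ii) and (iii) of Definition 1 hold for $h_\infty$.*

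*a) The point $\delta^*$ is a regular minimizer, so that Proposition 3 applies. No assumption on the active frequencies or singular values is needed.*

*b) If the peaks are nondegenerate, one can take $\gamma=1$. The final phase of Proposition 3.a) then has Q-order $2^{1/(d+1)}$, and it reaches accuracy $\zeta$ within*

$$(d+1)\log_2\ln(1/\zeta)+O(1)\ \text{ calls.}\tag{9}$$

*Proof.* a) As in [1], $h_\infty(\delta)$ is the minimum of $-\mathrm{Re}\,u^HT_{zw}(j\omega,\delta)v$ over unit vectors $u,v$ and $\omega\in[0,\infty]$. Near $\delta^*$, these functions and their first two derivatives in $\delta$ are jointly continuous, and the index set is compact. Hence $h_\infty-\ell\|\cdot\|^2$ is concave near $\delta^*$ for large $\ell$, which gives (2). The same formula shows that $h_\infty$ is semialgebraic.

b) By the implicit function theorem, each active peak persists near $\delta^*$, with a height analytic in $\delta$. By compactness, the norm is the largest of these heights. Proposition 1.b) applies, and (9) follows from (7). ∎

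The constraints covered include polynomial and rational inequalities. They also include the residual mass constraint of [2], wherever the eigenvalue defining it is simple.

### B. Optimality of the rate

Let $\kappa_1,\dots,\kappa_q$ be rational functions, positive and without poles on $[-1,1]^m$. The stable LFT plant

$$T_{zw}(s,\delta)=\operatorname{diag}\Big(\kappa_i(\delta)\frac{s}{s^2+s+i^2}\Big)_{1\le i\le q}\tag{10}$$

has norm $\max_i\kappa_i(\delta)$. Its peaks are nondegenerate and lie among the frequencies $1,\dots,q$.

**Proposition 5 – Lower bound.** *Let $m=d\ge2$ and $\mathcal D=[-1,1]^d$. There are $\mu,L,M,A,\rho_0>0$, depending only on $d$, with the following property. Consider a deterministic method that chooses points $\delta_0,\delta_1,\ldots\in\mathcal D$ from the results of its previous calls. For every $\rho\in(0,\rho_0]$ and every $N$, there is a plant (10) such that:*

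*a) $h_\infty$ satisfies (5) on $\mathcal D$ with $\gamma=1$, around a worst case $\delta^*$ with $\|\delta^*\|\le 2A\rho$;*

*b) for all $k\le N$, $h_\infty$ is differentiable at $\delta_k$ and*

$$\|\delta_k-\delta^*\|\ge\rho^{\,2^{k/(d+1)}}.$$

*Proof.* The complete proof is in the Appendix. It uses a resisting oracle in the sense of [16]. The minimizer and the optimal value have $d+1$ degrees of freedom together. They can therefore be moved without disturbing Euler's identity at the $d$ nearest calls, while the cubic tolerance in (5) absorbs the effect on the others. A second, smaller move keeps the minimizer away from the lines joining pairs of calls, so that the data can still be interpolated. ∎

Consider the plants satisfying (5) with these constants and with $\delta^*$ in a given small ball around $0$. By Propositions 2 and 5, the number of calls needed to guarantee accuracy $\zeta$ on this class is exactly (9).

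*Remark 2.* Only the constants in (5) are uniform in Proposition 5. The number of peaks and their curvatures in $\delta$ may grow with $N$. A particular plant may allow faster convergence, as may a method that uses the state-space data.

## IV. Illustration: secant updates on a plant with three peaks

Let $\mathcal D=[-1,1]^2$, and take the plant (10) with $q=3$ and

$$\kappa_j(\delta)=2-\tfrac12\delta^TB_j^{-1}\delta,\qquad B_j=I+\varepsilon\begin{bmatrix}\cos\frac{2\pi j}3&\sin\frac{2\pi j}3\\ \sin\frac{2\pi j}3&-\cos\frac{2\pi j}3\end{bmatrix}.$$

Then $h_\infty=\min_j\frac12\delta^TB_j^{-1}\delta-2$, and the worst case is $0$. Here (5) holds with $M=0$. Under the conditions of Proposition 2, the estimate of Algorithm 1 is therefore exact after three calls.

A *secant method* sets $p_k=-H_k^{-1}g_k$ with $g_k\in\partial h_\infty(\delta_k)$, and takes for $\delta_{k+1}$ a minimizer of $h_\infty$ on $\mathcal D\cap(\delta_k+\mathbb R_+p_k)$. Here $H_0=I$, and $H_{k+1}$ is any symmetric positive definite matrix such that

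$$H_{k+1}s_k=y_k,\qquad s_k=\delta_{k+1}-\delta_k,\quad y_k=g_{k+1}-g_k.$$

**Proposition 6 – Linear convergence of secant methods.** *Let $\varepsilon>0$ be small enough.*

*a) There are countably many lines through $0$ such that, for every $\delta_0\in\mathcal D$ outside them and every secant method, the iteration never terminates and*

$$0.8\,\varepsilon\le\frac{\|\delta_{k+1}\|}{\|\delta_k\|}\le0.9\,\varepsilon\quad\text{for all large }k.$$

*Each of the three peaks is active infinitely often.*

*b) With the BFGS update, $H_k=I+O(\varepsilon)$ uniformly in $k$. If $\|\delta_0\|\le1/2$, the iteration is a run of the SQP algorithm of [2] with exact line searches and maximal step $2$.*

*Proof.* a) All $O(\cdot)$ constants below are absolute.

*1) Reduction to angles.* Let $n(\theta)=(\cos\theta,\sin\theta)^T$ and $n^\perp(\theta)=n(\theta+\pi/2)$. We let $j$ range over $\mathbb Z$. With $w=\theta-j\pi/3$,

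$$B_jn=(1+\varepsilon\cos2w)\,n-\varepsilon\sin2w\;n^\perp .$$

On a line $n^T\delta=b\ne0$, the $j$-th quadratic form has minimum $b^2/(2+2\varepsilon\cos2w)$. A minimizer of $h_\infty$ on this line is thus of the form $tB_jn$ with $|w|\le\pi/6$, and its only subgradient is $tn$.

Suppose for the moment that each search is made on the whole line. Discard the finitely many lines of starting points on which two forms are equal. With $n_k=n(\theta_k)$, we can write

$$g_k=t_kn_k,\qquad\delta_k=t_kB_{j_k}n_k,\qquad w_k=\theta_k-j_k\pi/3,$$

where $|w_0|\le\pi/6+O(\varepsilon)$, $|w_k|\le\pi/6$ for $k\ge1$, and $n_{k+1}\perp p_k$. Since $g_k^Tp_k\neq0$, we may choose the angles so that $\theta_{k+1}=\theta_k+\pi/2+\arctan b_k$. Then $b_0=0$.

The secant equation gives $y_k^Tp_{k+1}=-s_k^Tg_{k+1}=0$, so $n_{k+2}$ is parallel to $g_{k+1}-g_k$. This is the first relation below. Combining it with $n_{k+1}^T\delta_{k+1}=n_{k+1}^T\delta_k$ gives the second:

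$$\frac{t_{k+1}}{t_k}=-\frac{b_k+b_{k+1}}{\sqrt{1+b_k^2}},\qquad
b_{k+1}=\varepsilon\,\frac{\sin2w_k+b_k(\cos2w_k-\cos2w_{k+1})}{1+\varepsilon\cos2w_{k+1}}.\tag{11}$$

If $\delta_{k+1}=0$, we define $b_{k+1}$ by the second relation, and the first remains true. By induction, $|b_k|\le\varepsilon$ and

$$b_{k+1}=\varepsilon\sin2w_k+O(\varepsilon^2).\tag{12}$$

In particular, $\|\delta_{k+1}\|=O(\varepsilon)\|\delta_k\|$. The minimizers on the whole line thus lie in $\mathcal D$ and on the descent ray, which justifies the supposition.

*2) The exceptional lines.* Compare two runs with the same labels $j_0,j_1,\dots$. Let $\Delta$ denote differences between them, with $\Delta w_0>0$. The mean value theorem gives

$$\begin{aligned}
\Delta w_{k+1}&=\Delta w_k+(1+O(\varepsilon^2))\Delta b_k,\\
\Delta b_{k+1}&=\varepsilon P_k\Delta w_k+O(\varepsilon^2)\Delta w_{k+1}+O(\varepsilon)\Delta b_k,
\end{aligned}$$

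where $1-O(\varepsilon)\le P_k\le2+O(\varepsilon)$. As $\Delta b_0=0$, induction yields

$$0<\tfrac\varepsilon2\,\Delta w_k\le\Delta b_k\le3\varepsilon\,\Delta w_k\qquad(k\ge1).$$

Thus $\Delta w_k$ grows geometrically while the labels agree. Since it is bounded, each infinite label sequence occurs for at most one $w_0$.

Termination means $b_k+b_{k+1}=0$, and $\Delta(b_k+b_{k+1})>0$. Hence each finite label sequence leads to termination for at most one $w_0$.

Let $a_k=\theta_k-k\pi/2$. If $a_k$ eventually stays strictly between two consecutive multiples of $\pi/6$, then the tail of the label sequence is determined by that interval. There are countably many such sequences. Outside countably many lines, therefore, the run is infinite and $a_k$ does not eventually stay in such an interval.

*3) Trapping.* Since $|a_{k+1}-a_k|\le\varepsilon$, there are an integer $l$ and an index $k\ge3$ such that $k+l$ is odd and $\xi_k:=a_k-l\pi/6$ satisfies $|\xi_k|\le2\varepsilon$. Then $w_{k\pm1}=\xi_{k\pm1}=O(\varepsilon)$, and $w_k=\xi_k-\frac\pi6\operatorname{sign}\xi_k$, either sign being allowed at $0$. By (12), $b_k$ and $b_{k+2}$ are $O(\varepsilon^2)$, while

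$$b_{k+1}=-\tfrac{\sqrt3}2\varepsilon\operatorname{sign}\xi_k+O(\varepsilon^2),\qquad\xi_{k+2}=\xi_k-\tfrac{\sqrt3}2\varepsilon\operatorname{sign}\xi_k+O(\varepsilon^2).$$

Hence $|\xi_{k+2}|\le2\varepsilon$, and the argument repeats indefinitely. By (11), all subsequent ratios $\|\delta_{k+1}\|/\|\delta_k\|$ equal $\frac{\sqrt3}2\varepsilon+O(\varepsilon^2)$. Both signs of $\xi_k$ recur, so all three residues of $j_k$ modulo $3$ recur.

b) We have $y_k=s_k+O(\varepsilon)\|s_k\|$, which gives $H_1=I+O(\varepsilon)$. For $k\ge1$, the vectors $s_{k-1},s_k$ form an $H_k$-conjugate basis of $\mathbb R^2$. The BFGS formula then reduces to

$$H_{k+1}=\frac{y_{k-1}y_{k-1}^T}{y_{k-1}^Ts_{k-1}}+\frac{y_ky_k^T}{y_k^Ts_k}.$$

Since $s_k\perp y_{k-1}$, this matrix is $I+O(\varepsilon)$. The exact step sizes are thus $1+O(\varepsilon)$, and the segment from $\delta_k$ to $\delta_k+2p_k$ lies inside $\mathcal D$. Neither the constraints nor the step bound intervene. ∎

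*Remark 3.* Proposition 6 confirms the concern of [2, Remark 2], even though the three Hessians are arbitrarily close to the identity. It concerns exact line searches, and makes no claim about BFGS with unit steps.

## V. Conclusion

When several peaks are active at a worst case, the secant equation mixes the curvatures of different peaks, and superlinear convergence can be lost. Euler's identity holds for all peaks at once. At a regular worst case, it gives local Q-superlinear convergence with one arbitrary subgradient per iteration. With nondegenerate peaks, $d+1$ calls double the number of correct digits, and for $d\ge2$ this count is optimal among deterministic methods on the class defined by (5).

These results are asymptotic and assume exact arithmetic. The neighborhood provided by the proof of Proposition 2 shrinks rapidly with $d$, and the numerical behavior of the method has not been assessed.

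## Appendix: Mathematical proofs

### Lemma 1: Residual and distance

By (ii) and Robinson's stability theorem [17], for $x$ near $x^*$,

$$\operatorname{dist}(x,\mathcal D)\le C\max_i\max(c_i(x),0).\tag{13}$$

a) Let $x\in\mathcal M$. The vector $p$ is the projection of $-g$ on a convex set containing $0$, so $g^Tp\le-\|p\|^2$ and $\|p\|\le\|g\|$. For small $t>0$, we have $c_i(x+tp)\le Ct^2\|p\|^2$. By (13), some feasible point lies within $Ct^2\|p\|^2$ of $x+tp$. Local minimality and (2) give

$$f(x^*)\le f(x)-t\|p\|^2+Ct^2\|p\|^2.$$

Fixing $t$ small and using (6), we obtain $\|p\|^2\le C\|x-x^*\|^2$.

b) By (ii), the constraints of (8) are strictly feasible for $x$ near $x^*$, so $p$ is continuous in $(x,g)$. By a), $\sigma(x^*,g)=0$ for all $g\in\partial f(x^*)$. The claim follows because the graph of $\partial f$ is closed and locally bounded.

c) Otherwise, the minimum of $\sigma$ over $\|x-x^*\|=r$ and $g\in\partial f(x)$, which is semialgebraic in $r$, is $o(r^2)$. Select semialgebraically a minimizing pair $x(r),g(r)$, with solution $p(r)$ and multipliers $u_i(r)$ of (8). Then $x'(r)$ is bounded. The $u_i$ vanish for $i\notin J^*$ and are bounded by (ii).

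If $u_i$ is not identically zero near $0$, complementarity gives $c_i(x(r))=-\nabla c_i^Tp=o(r^2)$, and the derivative of this function is $o(r)$. By (3),

$$\frac d{dr}f(x(r))=-p^Tx'-\sum_iu_i\frac d{dr}c_i(x(r))=o(r).$$

Hence $f(x(r))-f(x^*)=o(r^2)$. Moreover $c_i(x(r))\le o(r^2)$ for every $i$, so by (13) a feasible point lies within $o(r^2)$ of $x(r)$. As $f$ is Lipschitz, this contradicts (iii). ∎

### Proposition 5: Lower bound

We construct values $\varphi_k$ and gradients $g_k$ of a function $\varphi$, and report to the method the corresponding data of $-1/(2+\varphi)$. Constants $C$ depend only on $d$.

*1) Scales.* Let $\tau=2^{1/(d+1)}$, and let $\beta>0$ be small, depending only on $d$. Set $A=4^{2d+1}/\beta^2$ and

$$\beta_k=\beta2^{-k},\qquad t_k=A\,4^k\rho^{\tau^k},\qquad t'_k=t_{k+1}/\beta_k.$$

Then $t_{k+1}=\beta_k^2t_{k-d}^2$ and $t_k'=\beta_kt_{k-d}^2$ for $k\ge d$. For $\rho_0$ small, $t_0$ is small and $t'_k\le\beta_kt_k$ for all $k$.

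*2) The answers.* We maintain a tentative minimizer $y$ and a tentative minimum $\phi$, both initially $0$. For the points already answered, define

$$e_j=\delta_j-y,\qquad\psi_j=\frac{\varphi_j-\phi}{\|e_j\|^2},\qquad E_j=g_j^Te_j-2(\varphi_j-\phi).$$

Let $D_{ij}$ be the distance from $y$ to the line through two distinct points $\delta_i,\delta_j$. The sine of the angle between $e_i$ and $e_j$ is

$$\alpha_{ij}=\frac{D_{ij}\|\delta_i-\delta_j\|}{\|e_i\|\|e_j\|}.$$

This sine is a metric on the lines through the origin. Let $K$ be the largest of the numbers $|\psi_j-1|$ and $|\psi_i-\psi_j|/\alpha_{ij}$.

A move $(\Delta y,\Delta\phi)$ preserves $E_j$ exactly when $g_j^T\Delta y=2\Delta\phi$. Any one such equation determines $\Delta\phi$ from $\Delta y$. In round $0$, we impose $\Delta\phi=0$ instead.

A repeated point receives its former answer. For a new point $\delta_k$, rank the answered points by their distance to $y$ and proceed as follows. If fewer points are available than required, use them all.

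- **First move.** Move with $\|\Delta y\|=t_k$, preserving $E_j$ for the $d$ nearest points. This imposes at most $d$ homogeneous equations on $d+1$ unknowns. Choose the sign of the move so that $\|\delta_k-y\|\ge t_k$ afterwards.

- **Second move.** Move with $\|\Delta y\|\le t_k'$, preserving $E_j$ for the $d-1$ nearest points, so that $D_{jk}\ge t_k'/(2k+2)$ for all answered $j$. The admissible $\Delta y$ contain a plane disc of radius $t'_k$. The forbidden ones lie in at most $k$ strips of width $t_k'/(k+1)$, whose total area in the disc is less than $2t_k'^2$. Such a move therefore exists.

- **Answer.** Choose $\psi_k$ so that $K$ does not increase, with $\psi_0=1$. This is possible because a real function on a subset of a metric space extends with the same Lipschitz constant and the same bounds [18]. Answer $\varphi_k=\phi+\psi_k\|e_k\|^2$ and $g_k=2\psi_ke_k$, so that $E_k=0$.

*3) Bounds.* After round $k$, the point $y$ travels at most $2t_{k+1}=2\beta_kt_k'$. For $\beta$ small, $\|e_k\|$ therefore stays within a factor $2$ of its value at the time of the answer. At all later times,

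$$\|e_k\|\ge t_k/2,\qquad D_{jk}\ge t_k'/(4k+4)\quad(j<k).\tag{14}$$

We claim that $K\le1/4$ throughout. As long as this holds, $\|g_j\|\le C\|e_j\|$. Parametrize a move by the arc length of $y$. Since $d\ge2$, both moves preserve $E_j$ for the nearest point, so $|\dot\phi|\le C\min_j\|e_j\|$. We have

$$\dot\psi_j=-\frac{\dot\phi}{\|e_j\|^2}+2\psi_j\frac{e_j^T\dot y}{\|e_j\|^2},$$

hence $|\dot\psi_j|\le C/\|e_j\|$.

For a pair of points, write $a=\|e_i\|\le b=\|e_j\|$ and $h=\|\delta_i-\delta_j\|$. Note that $D_{ij}\le a$. Then

$$\frac1{a^2}-\frac1{b^2}\le\frac{2h}{a^2b},\qquad\Big\|\frac{e_i}{a^2}-\frac{e_j}{b^2}\Big\|=\frac h{ab},\qquad\frac{|\psi_i-\psi_j|}b\le\frac{\alpha_{ij}}b\le\frac h{ab}.$$

It follows that $|\dot\psi_i-\dot\psi_j|\le Ch/(ab)=C\alpha_{ij}/D_{ij}$. Also $|\dot\alpha_{ij}|\le3\alpha_{ij}/D_{ij}$. The quotient $(\psi_i-\psi_j)/\alpha_{ij}$ thus varies at speed at most $C/D_{ij}$.

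By (14), round $k\geq1$ increases $K$ by at most $Ckt_k/t'_{k-1}=Ck\beta_{k-1}$. These increments sum to less than $1/4$ for $\beta$ small, which proves the claim.

Next, the first move of round $k$ changes $E_j$ only if $\delta_j$ is not among the $d$ nearest points. One of these $d+1$ points has index at most $k-d-1$, and $\delta_j$ is the farthest of them. Hence $\|e_j\|\ge t_{k-d-1}/C$, and

$$\frac{|\Delta E_j|}{\|e_j\|^3}\le\frac{Ct_k}{t_{k-d-1}^2}=C\beta_{k-1}^2.$$

In the same way, the second move contributes at most $Ct_k'/t_{k-d}^2=C\beta_k$. Summing over the rounds gives

$$|E_j|\le C\|e_j\|^3.\tag{15}$$

After round $N$, set $\delta^*=y$. Then $\|\delta^*\|\le2t_0=2A\rho$ and $|\phi|<1$. The distance bound in b) follows from (14).

*4) Interpolation.* The unit vectors $u_j=e_j/\|e_j\|$ span distinct lines, and $K\le1/4$. There is therefore a smooth even function $\Psi$ on the unit sphere such that:

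- $1/2\le\Psi\le3/2$ and $\|\nabla\Psi\|\le C$;
- $\Psi(u_j)=\psi_j$;
- $\nabla\Psi(u_j)$ is the component of $g_j/\|e_j\|$ orthogonal to $u_j$.

To obtain it, take a Lipschitz extension, mollify it, and correct the resulting small errors in the values by bump functions. Then correct the gradients by linear functions cut off in small disjoint neighborhoods of the points $\pm u_j$. These last corrections have bounded gradients and arbitrarily small values.

Let $Q_0(e)=\|e\|^2\Psi(e/\|e\|)$. For a unit vector $u$, define the quadratic form

$$Q_u(e)=\Psi(u)(u^Te)^2+(u^Te)\,\nabla\Psi(u)^Te+\Lambda\big(\|e\|^2-(u^Te)^2\big).$$

It has the same value and gradient as $Q_0$ on the line $\mathbb Ru$. For $\Lambda$ large enough, depending on $\Psi$, Taylor's formula gives for all unit $e$ and $u$

$$1-(u^Te)^2\le Q_u(e)-Q_0(e)\le2\Lambda\big(1-(u^Te)^2\big).$$

Let $Q=\min_{u\in U}Q_u$, where $U$ is a finite net of the sphere containing the $u_j$. At $e_j$, only the form $Q_{u_j}$ is active. If the net is fine enough, any form active at a unit vector $e$ has $u$ so close to $\pm e$ that its gradient at $e$ is within $1$ of $\nabla Q_0(e)$. Thus $\frac12\|e\|^2\le Q(e)\le C\|e\|^2$, and all subgradients of $Q$ at $e$ have norm at most $C\|e\|$.

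By (15), there is a polynomial $P$ with $|P|\le1/2$ and $\|\nabla P\|\le C$ on $\mathcal D$ such that

$$P(\delta_j)=0,\qquad\nabla P(\delta_j)=\frac{E_j\,e_j}{Q(e_j)\|e_j\|^2}.$$

Indeed, cut-off linear functions give a smooth solution. It can be approximated in $C^1$ by a polynomial, whose errors at the $\delta_j$ are then removed by Hermite interpolation. Define

$$\varphi(\delta)=\phi+(1+P(\delta))\,Q(\delta-\delta^*).$$

Then $\varphi(\delta_j)=\varphi_j$. Comparing the components along $e_j$ and orthogonal to $e_j$ shows that $\nabla\varphi(\delta_j)=g_j$. For any $g\in\partial\varphi(\delta)$ and $e=\delta-\delta^*$, the homogeneity of $Q$ gives

$$g^Te-2(\varphi(\delta)-\phi)=Q(e)\,\nabla P(\delta)^Te.$$

Hence $\varphi$ satisfies (5) on $\mathcal D$ with $\gamma=1$ and constants depending only on $d$.

Finally, take the plant (10) with gains

$$\kappa_u(\delta)=\big(2+\phi+(1+P(\delta))\,Q_u(\delta-\delta^*)\big)^{-1},\qquad u\in U.$$

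It has $h_\infty=-1/(2+\varphi)$, so it reproduces all the answers. This change of objective multiplies the first two estimates in (5) by bounded factors. It does the same to the third, and adds a term $O((\varphi-\phi)^2)=O(\|e\|^4)$. This proves a) and b). ∎
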